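# The M-convexity testing problem beyond quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iwamasa proved that deciding the M-convexity of a quadratic function on $\{0,1\}^n$ is co-NP-complete, and that it takes polynomial time if every variable equals one at some feasible point. We study the same problem for polynomials of higher degree. Under the same assumption, we give a polynomial-time algorithm for polynomials of degree four whose quadratic coefficients may be infinite. It follows that gross substitutability of quartic set functions is decidable in polynomial time, although deciding their submodularity is co-NP-complete. We also show that the assumption does not prevent co-NP-completeness if cubic coefficients may be infinite, or if the degree is eight and all coefficients are finite.

## 1 Introduction

We identify subsets of $[n]=\{1,\dots,n\}$ with 0-1 vectors, and write $X+i$ and $X-i$ for adding and removing an element. For $f:\{0,1\}^n\to\mathbf R\cup\{+\infty\}$, let $\operatorname{dom}f$ be the family of sets on which $f$ is finite. The function $f$ is *M-convex* if $\operatorname{dom}f\ne\emptyset$ and the following holds.

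**Exchange Axiom:** Whenever $X,Y\in\operatorname{dom}f$ and $i\in X\setminus Y$, some $j\in Y\setminus X$ satisfies
$$f(X)+f(Y)\ge f(X-i+j)+f(Y+i-j).$$

Up to sign, these functions are the valuated matroids of Dress and Wenzel [6]. Their general theory is developed in [14], and the quadratic ones are related to tree metrics [11].

For fixed integers $1\le k\le D$, we define the *M-convexity testing problem* MCTP$(D,k)$.

**Given:** An integer $r$ with $0\le r\le n$, and $\alpha_S\in\mathbf Q\cup\{+\infty\}$ for each $S\subseteq[n]$ with $|S|\le D$. The value $+\infty$ is allowed only if $2\le|S|\le k$.

**Question:** Is the following function M-convex?
$$f(X):=\begin{cases}\sum_{S\subseteq X,\ |S|\le D}\alpha_S&\text{if }|X|=r,\\+\infty&\text{otherwise.}\end{cases}$$

Thus $D$ is the degree, and $k=1$ means that all coefficients are finite. Iwamasa [12] studied MCTP$(2,2)$ and introduced the following promise.

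**Condition A:** Every element of $[n]$ lies in a member of $\operatorname{dom}f$.

**Theorem 1.1** ([12, Theorems 1.2 and 1.3]). *MCTP$(2,2)$ is co-NP-complete. Under Condition A it can be solved in $O(n^2)$ time.*

Hirai, Iwamasa, Murota and Živný [10] later gave a recognition algorithm for binary valued constraint satisfaction instances that are sums of two quadratic M-convex functions. For a different encoding of substitutes preferences, by lists of bids, checking validity is co-NP-complete [1]. We know of no earlier result on MCTP$(D,k)$ under Condition A for $D\ge3$. The analogous question for submodularity is settled: it is polynomial-time solvable in degree three [2] and co-NP-complete in degree four [5, 8].

We go beyond both parts of Theorem 1.1. The hardness in [12] comes from deciding which elements occur in $\operatorname{dom}f$. Our first result shows that in higher degree the problem remains hard when this difficulty is absent.

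**Theorem 1.2.** *Restricted to instances satisfying Condition A, MCTP$(D,k)$ is co-NP-complete if $k\ge3$ or $D\ge8$. For $D\ge8$ this holds even if all coefficients are integers of absolute value polynomial in $n$.*

Our main result extends polynomial-time solvability from degree two to degree four.

**Theorem 1.3.** *Under Condition A, MCTP$(4,2)$ can be solved in polynomial time. If all coefficients are finite and $\min\{r,n-r\}$ is at least an absolute constant $r_0$, then $O(n^9)$ arithmetic operations suffice.*

For a quadratic function, each local exchange inequality compares two constants. For a quartic function, it asks whether a quadratic polynomial is nonnegative at exponentially many points. This is what makes quartic submodularity hard. We show that M-convexity forces each of these quadratic polynomials to have a tree structure outside a bounded set of variables, so that it can be minimized exactly.

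A function $v:\{0,1\}^n\to\mathbf R$ is M$^\natural$-concave if and only if its *lift*
$$f(X):=-v(X\cap[n])\qquad(X\subseteq[2n],\ |X|=n)$$
is M-convex [15, Proposition 4.3]. M$^\natural$-concavity is equivalent to the gross substitutes condition [7], where we do not require monotonicity. Our hard instances of degree eight are lifts, so we obtain the following.

**Corollary 1.4.** *M$^\natural$-concavity of a rational polynomial on $\{0,1\}^n$ can be decided with $O(n^9)$ arithmetic operations in degree at most four. The problem is co-NP-complete in every fixed degree at least eight.*

Under Condition A, our theorems leave open only the cases $D\in\{5,6,7\}$ with $k\le2$. The constants in Theorem 1.3 are very large, as is the exponent when $\min\{r,n-r\}<r_0$.

Section 2 proves Theorem 1.2. Section 3 establishes the structure of quartic M-convex functions, and Section 4 derives Theorem 1.3 from it.

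## 2 Co-NP-Completeness under Condition A

A *slice* is the family of all subsets of a given size of a finite set. A function on a slice is extended by $+\infty$ elsewhere. A *quartet* is a set of four elements.

Let $g$ be a real-valued set function, $R=\{a,b,c,d\}$ a quartet, and $Y$ a set disjoint from $R$. The *three sums* of $g$ at $(R,Y)$ are
$$\begin{aligned}&g(Y+a+b)+g(Y+c+d),\\&g(Y+a+c)+g(Y+b+d),\\&g(Y+a+d)+g(Y+b+c).\end{aligned}\tag{1}$$
The *quartet condition* at $(R,Y)$ says that their minimum is attained at least twice. We use the local exchange theorem in the following form.

**Theorem 2.1** ([14, Theorem 6.4]). *A real-valued function on the slice of $r$-sets is M-convex if and only if it satisfies the quartet condition at every $(R,Y)$ with $|Y|=r-2$.*

Let $F$ be real-valued on this slice, and let $u,w$ be distinct elements. Applying the *comparator $(u,w)$ with penalty $\lambda$* to $F$ gives the function
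$$G(x):=F(x')+\lambda x_ux_w,$$
where $x'_u=\max\{x_u,x_w\}$, $x'_w=\min\{x_u,x_w\}$, and all other coordinates are unchanged. For $(r-1)$-sets $X$ avoiding $u$ and $w$, put
$$t(X):=F(X+u)-F(X+w).$$
The sufficiency part of the next lemma is an instance of transformation by a network [14]. We need the exact threshold.

**Lemma 2.2.** *Let $F$ be M-convex. If $\lambda\ge\max t$, then $G$ is M-convex. If $t$ is not constant, the converse also holds.*

*Proof.* Suppose that $R$ contains at most one of $u,w$. Up to a common additive constant, the three sums of $G$ at $(R,Y)$ are those of $F$, either at $(R,Y)$ or at its image under the transposition of $u$ and $w$. So the quartet condition holds there.

For $R=\{u,w,a,b\}$, two sums of $G$ equal $s:=F(Y+u+a)+F(Y+u+b)$. The quartet condition therefore reads
$$\lambda\ge\delta:=s-F(Y+u+w)-F(Y+a+b).$$
Subtracting the three sums of $F$ from $s$ gives the numbers $\delta$, $t(Y+a)$ and $t(Y+b)$. Their maximum is thus attained twice, and $\delta\le\max t$.

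If $t$ is not constant, there are sets $Y+a$ and $Y+b$ of which exactly one maximizes $t$, because a slice is connected by single exchanges. For these sets, $\delta=\max t$. ∎

We reduce from Exact Cover by 3-Sets, which is NP-complete [9]. An instance consists of triples $S_1,\dots,S_m\subseteq[\nu]$, and asks whether some of them partition $[\nu]$. We may assume that every point lies in a triple.

Put $h:=12m$, and divide $[h]$ into consecutive intervals
$$A_1,B_1,\dots,A_m,B_m,C_1,\dots,C_\nu,C_*.$$
Here $|A_j|=|B_j|=3$ and $|C_*|=3m$, while $|C_v|$ is the number of triples containing $v$. Choose a perfect matching $\mathcal M$ on $[h]$ that has one edge between $A_j$ and $C_v$ whenever $v\in S_j$, and that matches $\bigcup_jB_j$ with $C_*$. Call $\eta\in\{0,1\}^h$ *consistent* if $\eta_k=\eta_l$ for all $\{k,l\}\in\mathcal M$.

For an interval $J$, let $s_J$ be the number of ones of $\eta$ from position 1 to the end of $J$. Define
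$$E(\eta):=(mh^2+1)\Big(\sum_j(s_{B_j}-3j)^2+\sum_v(s_{C_v}-3m-v)^2\Big)+\sum_j(s_{A_j}-3j+3)(3j-s_{A_j}).$$

**Lemma 2.3.** *The function $E$ takes nonnegative integer values. It vanishes at some consistent vector if and only if an exact cover exists.*

*Proof.* The last sum is at least $-mh^2$, so $E\ge1$ unless all the squares vanish. They vanish exactly when each $A_j\cup B_j$ contains three ones and each $C_v$ contains a single one. In that case $E=\sum_ja_j(3-a_j)$, where $a_j$ counts the ones in $A_j$. This is nonnegative, and is zero exactly when $\eta$ is constant on every $A_j$.

For a consistent zero of $E$, the triples with $a_j=3$ therefore form an exact cover. Conversely, given an exact cover, put ones on $A_j$ for the chosen triples and on $B_j$ for the others, put zeros on the remaining $A_j$ and $B_j$, and extend along $\mathcal M$. ∎

*Proof of Theorem 1.2.* A violation of the exchange axiom is a polynomial-size certificate, so the problem lies in co-NP.

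**The case $k\ge3$.** Take a graph on a vertex set $V$, an integer $r\ge3$, and a set $U$ of $r$ new elements. Give coefficient $+\infty$ to each edge, and to each triple with two elements in $V$ and one in $U$. All other coefficients are zero.

The feasible $r$-sets are those with at most one element in $V$, together with the stable $r$-subsets of $V$. Hence Condition A holds. If there is no stable $r$-set, the feasible sets are the bases of a truncated partition matroid, and $f$ is M-convex. If $X$ is a stable $r$-set, then no set $X-i+j$ with $i\in X$ and $j\in U$ is feasible, so the exchange axiom fails for $X$ and $U$.

**The case $D\ge8$.** Use the elements $u,w,p_1,\dots,p_h,q_1,\dots,q_h$ together with $2h+2$ dummy elements, and let $r:=2h+2$. None of our polynomials involves a dummy variable, so all the functions below are lifts.

Put $\pi_k:=h+1-k$, and define
$$P_j:=\{p_1,\dots,p_j\},\qquad O_j:=\{q_k:\{k,l\}\in\mathcal M,\ k<l,\ \pi_k+\pi_l\ge j\}.$$
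Write $E(\eta)=\sum_{j=1}^hE_j(\eta_1+\dots+\eta_j)$, where each $E_j$ is an integer polynomial of degree at most two. Choose a positive integer $N$, bounded by a polynomial in $h$, such that every $Ns-E_j(s)$ is nondecreasing on $\{0,\dots,h\}$. Let $\varphi_j$ be the polynomial of degree at most three with
$$\varphi_j(0)=0,\qquad\varphi_j(s+1)-\varphi_j(s)=Ns-E_j(s).$$
Writing $y(A)=\sum_{a\in A}y_a$, set
$$F_0(y):=\sum_{j=1}^h\varphi_j\big(y_u+y(P_j)\big)+N\sum_{j=1}^{2h}\binom{y_w+y(O_j)}2.$$
The sets $P_j+u$ and $O_j+w$ form a laminar family, and each summand is discretely convex on the range of its argument. Thus $F_0$ is a laminar convex function, and it is M-convex on the slice [14, Section 6.3].

Apply to $F_0$ the comparators $(q_k,q_l)$ for all $\{k,l\}\in\mathcal M$ with $k<l$. To the result apply the comparators $(q_k,p_k)$ for all $k$, and call the final function $F$.

Let $B\ge\max|F_0|$ be a polynomially bounded integer. Use the penalty $2B$ in the first batch and $2(h+1)B$ in the second. The comparators within a batch are disjoint, so earlier penalties of the same batch cancel in the difference $t$ of Lemma 2.2. After the first batch, all values have absolute value at most $(h+1)B$. Hence that lemma shows that $F$ is M-convex.

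The function $F(x)$ equals $F_0(y(x))$ plus terms of degree at most four that involve neither $x_u$ nor $x_w$. Here $y_{p_k}=x_{p_k}x_{q_k}$ for all $k$, and
$$y_{q_k}=\max\{x_{p_k},x_{q_k},x_{p_l},x_{q_l}\}\qquad(\{k,l\}\in\mathcal M,\ k<l).$$
The two sums in $F_0$ thus have degrees at most six and eight in $x$. For $F$ and the pair $(u,w)$, we obtain
$$t(x)=N\sum_{\{k,l\}\in\mathcal M,\ k<l}\Big(\pi_k(y_{p_k}-y_{q_k})+\pi_l(y_{p_l}-y_{q_k})\Big)-E(y_{p_1},\dots,y_{p_h}).$$
Because of the dummy elements, every assignment to the variables $x_{p_k},x_{q_k}$ occurs in the domain of $t$.

Every difference in this sum is nonpositive. So $t$ takes nonpositive integer values, and $t(x)=0$ implies that $(y_{p_k})_k$ is a consistent zero of $E$. Conversely, a consistent zero $\eta$ gives $t=0$ at $x_{p_k}=x_{q_k}=\eta_k$. Also, $t<0$ when all these variables are zero.

Finally, apply the comparator $(u,w)$ with penalty $-1$. The result is
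$$G=F+x_w(1-x_u)\,t-x_ux_w.$$
By Lemmas 2.2 and 2.3, $G$ is M-convex if and only if there is no exact cover. Since $t$ has degree at most four, $G$ has degree at most eight. Its values on the cube are polynomially bounded integers, so its multilinear coefficients are too, and they can be computed in polynomial time. Condition A holds because all coefficients are finite. ∎

## 3 Structure of Quartic M-Convexity

For a real-valued set function $g$ and distinct $a,b,c,d\notin Y$, define the *bracket*
$$[ab;cd]_g(Y):=g(Y+a+c)-g(Y+a+d)-g(Y+b+c)+g(Y+b+d).$$
Up to sign, a quartet has three brackets, namely the differences of the sums in (1). If $f$ has degree at most four, then $[ab;cd]_f$ is a polynomial of degree at most two in the remaining variables. Indeed, only monomials meeting both $\{a,b\}$ and $\{c,d\}$ contribute to it.

For a multilinear polynomial $P$ of degree at most two, with quadratic coefficients $p_{ab}$, put
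$$\langle ab;cd\rangle_P:=p_{ac}-p_{ad}-p_{bc}+p_{bd}.$$
A set $Q$ of five variables is *tree-like for $P$* if there is a tree with leaf set $Q$ such that $\langle ab;cd\rangle_P=0$ whenever the $a$–$b$ path and the $c$–$d$ path are edge-disjoint.

The *width* of the slice of $\kappa$-subsets of $V$ is $\min\{\kappa,|V|-\kappa\}$. A *face* is obtained by fixing some variables, and is regarded as a slice on the remaining *free* variables. Fixing $s$ variables lowers the width by at most $s$.

**Theorem 3.1.** *There are absolute constants $K$ and $r_0$ with the following property. Let $f$ be a real-valued M-convex function of degree at most four on a slice of width at least $r_0$, and let $P$ be a bracket of $f$. Among any $K$ pairwise disjoint five-element sets of variables of $P$, at least one is tree-like for $P$.*

The proof has three steps. First, fixing a bounded number of variables makes one bracket of a given quartet vanish identically. Second, averaging removes the influence of unrelated variables. Third, a combinatorial argument on trees finishes the proof.

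The first step uses an anti-concentration theorem of Razborov and Viola. The following form is obtained from it by rescaling.

**Theorem 3.2** ([16]; see also [13, Theorem 1.3]). *There is a positive integer $L$ such that the following holds for $s\in\{1,2\}$. If a real multilinear polynomial of degree $s$ has $L$ pairwise disjoint monomials of degree $s$ with nonzero coefficients, then it vanishes on less than one third of the Boolean cube.*

A polynomial $P$ of degree at most two on a slice of $\kappa$-sets can be *reduced* without changing its values. Suppose that all $\langle ab;cd\rangle_P$ vanish. For a fixed variable $\rho$, the number $p_{ab}-p_{a\rho}-p_{b\rho}$ is then independent of $a$ and $b$. Hence $p_{ab}=\lambda_a+\lambda_b$ for suitable numbers $\lambda_a$, and we replace the quadratic part by $(\kappa-1)\sum_a\lambda_az_a$. If an affine polynomial has all its linear coefficients equal, we replace it by a constant.

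A reduced nonconstant polynomial has a *witness*. In degree two, this consists of two disjoint pairs $\{a,b\},\{c,d\}$ with $\langle ab;cd\rangle_P\ne0$. In degree one, it is a pair of variables with different coefficients. The branching in the next proof follows the Nisan–Smolensky argument relating degree to decision trees (see [4]).

**Lemma 3.3.** *There is a constant $C_0$ with the following property. Given three polynomials of degree at most two on a slice with at most $n$ variables and width at least $2C_0$, one can do one of the following with $O(n^4)$ operations:*

1. *conclude correctly that all three are nonzero at a common point;*
2. *find a set $W$ of at most $C_0$ variables and, for each face obtained by fixing $W$, one of the polynomials that vanishes identically on that face.*

*Proof.* We branch recursively. On the current face, reduce the three polynomials. If one is zero, this branch stops. Otherwise, find greedily a maximal family of disjoint witnesses for each nonconstant polynomial.

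Suppose that each of these families has at least $9L$ members. A witness meets at most four members of another family, so we can choose $L$ witnesses from each family, all mutually disjoint. Together they consist of at most $6L$ pairs.

If the current width is at least $6L$, we can fix the other variables so that every choice of one element from each pair gives a point of the face. These points form a Boolean cube. On this cube, each nonconstant polynomial keeps its degree and has $L$ disjoint monomials of that degree. By Theorem 3.2, the first conclusion holds.

Otherwise, some family covers fewer than $36L$ variables. Branch on all assignments to them. By maximality, the reduced degree of the corresponding polynomial drops in every branch. The other two degrees do not increase. There are therefore at most six rounds of branching, and the recursion tree has bounded size.

Let $W$ consist of all variables on which we branch. Choose $C_0\ge6L$ to be an absolute bound on $|W|$. Every face encountered then has width at least $6L$, as required. ∎

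When the quartet condition holds, we say that $(R,Y)$ has *type* $ab|cd$ if the first sum in (1) is strictly larger than the other two. It has type *star* if the three sums are equal. There are four possible types, and $[ab;cd](Y)=0$ exactly for the types $ab|cd$ and star.

Let $U$ be the disjoint union of a quartet $I$ and some five-element sets, called *blocks*. We call $g:2^U\to\mathbf R$ *local* if:

- it satisfies the quartet condition at every $(R,Y)$; and
- changing $Y$ inside a block disjoint from $R$ never changes the type of $(R,Y)$.

**Lemma 3.4.** *For every $m$ there are $K$ and $r_0$ such that the following holds. Let $f$ be a real-valued M-convex function of degree at most four on the $r$-subsets of $[n]$, with width at least $r_0$. Let $I$ be a quartet, and let $K$ disjoint blocks outside $I$ be given. Then there are a set $U$, consisting of $I$ and $m$ of the blocks, and a set $\Omega\subseteq[n]\setminus U$, such that*
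$$g(Y):=\operatorname{mean}\{f(Y\cup Z):Z\subseteq\Omega,\ |Z|=r-|Y|\}\qquad(Y\subseteq U)$$
*is well defined and local.*

*Proof.* We use a standard free-set observation twice. Suppose that each set $J$ of at most four blocks is assigned a set $\Gamma(J)$ of at most $C$ blocks. If the number $K'$ of blocks is large in terms of $C$ and $m'$, then there is a family $H$ of $m'$ blocks with $\Gamma(J)\cap H\subseteq J$ for all such $J\subseteq H$. To see this, sample $m'$ distinct blocks at random. For each choice of at most four positions in the sample and one further position, a violation has probability at most $C/(K'-4)$. A union bound proves the observation.

For a quartet $R$, the three brackets of $f$ are never all nonzero. Lemma 3.3 thus gives a set $W(R)$ of at most $C_0$ variables. By the observation, we can retain $K_1$ blocks, whose union with $I$ we call $U_1$, so that
$$W(R)\cap U_1\subseteq N(R)\qquad(R\subseteq U_1).$$
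Here $N(R)$ is the union of $I$ and the blocks meeting $R$, and $K_1$ is a constant to be chosen. Put
$$\Omega_1:=[n]\setminus\Big(U_1\cup\bigcup_{R\subseteq U_1}W(R)\Big).$$

For $R\subseteq U_1$ and $S\subseteq N(R)\setminus R$, let $\Phi(R,S)$ be the face consisting of the $(r-2)$-sets $Z\subseteq U_1\cup\Omega_1$ with $Z\cap N(R)=S$. All variables of $W(R)$ are fixed on this face. We can therefore label $R=\{a,b,c,d\}$ so that, throughout $\Phi(R,S)$,
$$[ab;cd]_f=0\quad\text{and}\quad P:=[ad;bc]_f\ge0.\tag{2}$$
The inequality follows from the equality and the quartet condition.

Reduce $P$ on $\Phi(R,S)$. Let $M(R,S)$ be the set of variables of a witness, or the empty set if the reduced polynomial is constant. The first or second difference of $P$ along a witness is a nonzero constant. Consequently, if $P$ is not identically zero on $\Phi(R,S)$, then it is not identically zero on any subface of width at least two in which $M(R,S)$ is free.

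The set $M(R,S)$ has at most four elements and avoids $N(R)$. For $K_1$ large enough, the observation gives $m$ of the retained blocks, whose union with $I$ we call $U$, such that $M(R,S)\cap U=\emptyset$ for all $R\subseteq U$ and all $S$. Put $\Omega:=\Omega_1\cup(U_1\setminus U)$. The complement of $\Omega$ has bounded size. For large $r_0$, the function $g$ is thus well defined, and all the faces considered here have width at least two.

Take $R\subseteq U$ and $Y\subseteq U\setminus R$, and put $S:=Y\cap N(R)$. The brackets of $g$ at $(R,Y)$ are the means of those of $f$ over a subface of $\Phi(R,S)$ whose set of free variables is $\Omega\supseteq M(R,S)$. By (2), $g$ satisfies the quartet condition there. Its type is star if $P$ vanishes identically on $\Phi(R,S)$, and is $ab|cd$ otherwise. So the type depends only on $R$ and $S$, and $g$ is local. ∎

We next collect some facts about trees. Let $g$ satisfy the quartet condition everywhere, and let $F$ be a five-element set disjoint from $Y$. Apply the four-point theorem [17, Chapter 7] to a large constant minus the weights $g(Y+a+b)$. It gives a tree $T(F,Y)$ with leaf set $F$ and no vertex of degree two, in which a quartet has type $ab|cd$ at $Y$ exactly when the $a$–$b$ and $c$–$d$ paths are vertex-disjoint. Equivalently, $[ab;cd](Y)=0$ exactly when these paths are edge-disjoint.

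The weights $g((Y\cup F)-a-b)$ give a second tree $T^*(F,Y)$. Indeed, their three sums on $F-e$ are the three sums of $g$ at $(F-e,Y+e)$. Thus $T^*(F,Y)$ displays the type of $(F-e,Y+e)$ for each $e\in F$.

**(T1)** A tree on $F$ is determined by the types of the quartets containing a fixed leaf $\rho$. To see this, root the tree at $\rho$. A leaf $c$ lies below the lowest common ancestor of $a$ and $b$ exactly when the type is not $ab|c\rho$.

**(T2)** A tree on $\{a,b,c,d,e\}$ is determined by the types of the three quartets containing $a$ and $b$, unless these types are $ab|cd$, $ab|ce$ and $ab|de$. The three types give the order in which $c,d,e$ attach to the $a$–$b$ path, and tell which of them leave it by the same edge. This determines the tree unless all three leave by the same edge.

**(T3)** If $[ab;cd](Y)=0$ and $e\notin Y$ is a fifth element, then at $Y$ we have
$$[ab;ce]=[ab;de]=0\qquad\text{or}\qquad[ae;cd]=[be;cd]=0.$$
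Indeed, $c$ and $d$ attach to the $a$–$b$ path at the same vertex. The first alternative holds if $e$ also attaches there, and the second holds otherwise.

Expanding the definition gives $[ab;cd]=[cd;ab]=-[ba;cd]$, together with
$$[ab;cd](Y)+[ab;de](Y)=[ab;ce](Y),\tag{3}$$
$$[ab;cd](Y+e)+[ab;de](Y+c)+[ab;ec](Y+d)=0.\tag{4}$$

**Lemma 3.5.** *Let $g$ be local, with at least $32\cdot1921+2$ blocks. Then some block $Q$ has the following property: if $a,b,c,d\in Q$ and $[ab;cd](\emptyset)=0$, then $[ab;cd](Y)=0$ for all $Y\subseteq I$.*

*Proof.* Fix a block $Q_0$ and an element $\rho\in Q_0$. For the moment, also fix $Y\subseteq I$ and $i\in I\setminus Y$.

**Claim 1.** *Let $Q'\ne Q_0$ be a block, let $\sigma\in Q'$ and $S\subseteq Q'-\sigma$, and put $Y':=Y\cup S$. At most 12 blocks other than $Q_0,Q'$ contain distinct elements $a,c$ with*
$$[a\sigma;c\rho](Y')=0\ne[a\sigma;c\rho](Y'+i).$$

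Consider such a block, and put $F:=\{a,c,\rho,\sigma,i\}$. The trees $T(F,Y')$ and $T^*(F,Y')$ differ on $F-i$. By (T1), they also differ on some $F-u$ with $u\ne i$. Locality excludes $u=\rho$ and $u=\sigma$. We can thus write $\{a,c\}=\{x,u\}$ so that:

- the quartet $\{x,\rho,\sigma,i\}$ has different types $\beta_0$ and $\beta_1$ at $Y'$ and $Y'+u$;
- the quartet $\{x,u,\rho,\sigma\}$ does not have type $xu|\rho\sigma$ at $Y'$, since $[a\sigma;c\rho](Y')=0$.

There are 12 possibilities for $(\beta_0,\beta_1)$. Suppose that two blocks, with elements $x,u$ and $x',u'$, give the same one.

Let $Y''$ be $Y'$ or $Y'+u'$, and put $F':=\{x,u,x',\rho,\sigma\}$. By locality, $T(F',Y'')$ and $T^*(F',Y'')$ agree on the three quartets containing $x$ and $u$. Also by locality, $\{x,u,\rho,\sigma\}$ does not have type $xu|\rho\sigma$ at $Y''$. By (T2) the two trees coincide. So adding $u$ to $Y''$ does not change the type of $R:=\{x,x',\rho,\sigma\}$. The same argument applies with the two blocks interchanged. Hence $R$ has the same type at all four sets
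$$Y',\qquad Y'+u,\qquad Y'+u',\qquad Y'+u+u'.$$

At each of these sets, consider the tree on $\{x,x',\rho,\sigma,i\}$, and delete the median vertex of $\rho,\sigma,i$. The type of $\{x,\rho,\sigma,i\}$ records whether $x$ lies in the component of $\rho$, of $\sigma$, of $i$, or of none of them. By locality, this position is $\beta_0$ when $u$ is absent and $\beta_1$ when $u$ is present, regardless of $u'$. The corresponding statement holds for $x'$ and $u'$.

If one of the two positions is the component of $\rho$ or of $\sigma$, then $x$ and $x'$ attach to the $\rho$–$\sigma$ path in opposite strict orders at $Y'+u$ and $Y'+u'$. Otherwise, the two positions are "the component of $i$" and "none". Then $R$ has type $xx'|\rho\sigma$ when both $x$ and $x'$ lie in the component of $i$, and type star when exactly one does. In both cases the type of $R$ varies. This contradiction proves Claim 1.

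Call a block *exceptional for $Q'$* if it occurs in Claim 1 for some $\sigma$ and $S$. At most $12\cdot5\cdot16=960$ blocks are exceptional for a given $Q'$. Call a block $Q\ne Q_0$ *unstable* if it contains distinct $a,b,c$ with
$$[ab;c\rho](Y)=0\ne[ab;c\rho](Y+i).\tag{5}$$

**Claim 2.** *At most 1921 blocks are unstable.*

Suppose otherwise. Since $\binom{1922}2>960\cdot1922$, there are two unstable blocks $Q,Q'$, neither of which is exceptional for the other. Take $a,b,c\in Q$ as in (5). We first show that
$$[ab;\rho\sigma](Y\cup S\cup C)=0\qquad(\sigma\in Q',\ S\subseteq Q'-\sigma,\ C\subseteq\{c\}).\tag{6}$$

Put $Y':=Y\cup S$. By locality, (5) also holds at $Y'$. If $[ab;\rho\sigma](Y')\ne0$, then (T3) shows that $[a\sigma;c\rho]$ and $[b\sigma;c\rho]$ vanish at $Y'$. Since $Q$ is not exceptional for $Q'$, both also vanish at $Y'+i$. So does their difference $[ab;c\rho]$, which contradicts (5).

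Hence $[ab;\rho\sigma](Y')=0$, and (3) gives $[ab;\sigma c](Y')=0$. By locality,
$$[ab;c\rho](Y'+\sigma)=[ab;\sigma c](Y'+\rho)=0.$$
Now (4) gives $[ab;\rho\sigma](Y'+c)=0$. This proves (6).

Next, there is $C\subseteq\{c\}$ with $[ab;\rho i](Y\cup C)\ne0$. If not, (3) gives $[ab;ic](Y)=0$, and locality gives $[ab;ic](Y+\rho)=0$. Together with $[ab;\rho i](Y+c)=0$, identity (4) then gives $[ab;c\rho](Y+i)=0$, contrary to (5).

Choose $a',b',c'$ and $C'$ in the same way for $Q'$. By locality, and by (6) for both blocks, the following hold at the set $Y\cup C\cup C'$:
$$[ab;\rho i]\ne0,\qquad[a'b';\rho i]\ne0,\qquad[ab;\rho a']=[ab;\rho b']=[a'b';\rho a]=0.$$
Apply (T3), with fifth element $i$, to $[ab;\rho a']$ and to $[ab;\rho b']$. This gives $[ai;\rho a']=[ai;\rho b']=0$, and hence $[a'b';ai]=0$. But then
$$[a'b';\rho i]=[a'b';\rho a]+[a'b';ai]=0.$$
This contradiction proves Claim 2.

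There are 32 choices of $(Y,i)$, so some block $Q\ne Q_0$ is unstable for none of them. Adding the elements of $Y$ one at a time shows that, for $a,b,c\in Q$, the equality $[ab;c\rho](\emptyset)=0$ implies $[ab;c\rho](Y)=0$ for every $Y\subseteq I$.

Finally, let $[ab;cd](\emptyset)=0$ with $a,b,c,d\in Q$. By (T3) with $e=\rho$, and by (3), this bracket is the difference of two brackets that contain $\rho$ and vanish at $\emptyset$. It therefore vanishes at every $Y\subseteq I$. ∎

*Proof of Theorem 3.1.* Take $K$ and $r_0$ from Lemma 3.4 for $m=32\cdot1921+2$. Let $P=[ij;kl]_f$ and $I=\{i,j,k,l\}$, and use the given five-element sets as blocks. Lemma 3.4 gives a local function $g$, and Lemma 3.5 gives a block $Q$.

For distinct $a,b,c,d\in Q$ and every $(r-4)$-set $Z\subseteq\Omega$, we have
$$\begin{aligned}\langle ab;cd\rangle_P={}&[ab;cd]_f(Z+i+k)-[ab;cd]_f(Z+i+l)\\&-[ab;cd]_f(Z+j+k)+[ab;cd]_f(Z+j+l),\end{aligned}$$
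because both sides are the same fourth difference of $f$. Averaging over $Z$ expresses $\langle ab;cd\rangle_P$ as a signed sum of values $[ab;cd]_g(Y)$ with $Y\subseteq I$. It thus vanishes whenever $[ab;cd]_g(\emptyset)=0$. The tree $T(Q,\emptyset)$ shows that $Q$ is tree-like for $P$. ∎

## 4 Testing Quartic M-Convexity in Polynomial Time

### 4.1 Algorithms

Take $K$ and $r_0$ from Theorem 3.1, and increase $r_0$ if necessary so that $r_0\ge2C_0+5K+5$.

**Algorithm I (for finite coefficients).**

- **Step 1:** If $\min\{r,n-r\}<r_0$, check all quartet conditions directly, answer accordingly, and stop.
- **Step 2:** For each quartet $R$, apply Lemma 3.3 to its three brackets on the slice of $(r-2)$-subsets of $[n]\setminus R$. If the first conclusion holds, reject. Otherwise do the following for each face obtained by fixing $W$.
  - **Step 2-1:** Label $R$ so that $[ab;cd]_f$ vanishes on the face, and put $P:=[ad;bc]_f$.
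  - **Step 2-2:** Among the free variables, find greedily a maximal family of disjoint five-element sets that are not tree-like for $P$. If it has at least $K$ members, reject.
  - **Step 2-3:** For each assignment to the variables covered by this family, minimize $P$ on the resulting face by Lemma 4.2 below. If a minimum is negative, reject.
- **Step 3:** Accept.

For an instance of MCTP$(4,2)$, let $G_f$ be the graph on $[n]$ whose edges are the pairs with infinite coefficient. Choose a representative in each connected component, and let $\bar x$ be the representative of the component of $x$. Call an $(r-1)$-set *$x$-admissible* if it avoids that component and meets every other component at most once.

**Algorithm II (for MCTP$(4,2)$ under Condition A).**

- **Step 1:** If some component of $G_f$ is not a clique, reject.
- **Step 2:** For each $x\ne\bar x$, choose an $x$-admissible set $Z_0$. Reject unless $f(Z+x)-f(Z+\bar x)$ has the same value for all $x$-admissible $Z$ with $|Z\setminus Z_0|\le3$.
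- **Step 3:** Run Algorithm I on the restriction of $f$ to the representatives, and return its answer.

**Theorem 4.1.** *On their stated inputs, Algorithms I and II run in polynomial time and accept exactly the M-convex functions. Algorithm I uses $O(n^9)$ arithmetic operations when $\min\{r,n-r\}\ge r_0$.*

Theorem 1.3 follows immediately.

### 4.2 Proof of Theorem 4.1

#### 4.2.1 Minimization in Step 2-3

The splitting property in the next proof is a form of the Böcker–Dress characterization of symbolic ultrametrics [3]. We include the short argument.

**Lemma 4.2.** *Let $P$ have degree at most two on a slice with variable set $V$, where $|V|\ge5$. If every five-element subset of $V$ is tree-like for $P$, then $P$ can be minimized with $O(|V|^4)$ operations.*

*Proof.* Fix $\rho\in V$. Put $q(x,\rho):=0$, and $q(x,y):=p_{xy}-p_{x\rho}-p_{y\rho}$ for $x,y\ne\rho$. On the slice,
$$P(z)=\sum_{\{x,y\}}q(x,y)z_xz_y+\sum_x\ell_xz_x+\ell_0$$
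for easily computed numbers $\ell_x$ and $\ell_0$.

Say that a set *splits* if it has a partition into two nonempty parts with $q$ constant between them. We show that every $S\subseteq V$ with $|S|\ge2$ splits. This is clear if $|S|=2$ or $\rho\in S$, so assume that neither holds.

If $|S|\le4$, take the tree of a five-element set containing $S+\rho$, and root it at $\rho$. Let $A$ be the nonempty part of $S$ below one child of the lowest common ancestor of $S$. If $x,x'$ lie on one side of the partition $(A,S\setminus A)$ and $y$ lies on the other, then the $x$–$x'$ and $y$–$\rho$ paths are edge-disjoint. Hence
$$q(x,y)-q(x',y)=\langle xx';y\rho\rangle_P=0,$$
and $S$ splits. In particular, $q$ takes at most two values on any triple.

For larger $S$, take $v\in S$. By induction, $S-v$ splits with some constant $\gamma$. The graph on $S-v$ formed by the pairs with $q\ne\gamma$ is then disconnected. If $q(v,\cdot)=\gamma$ on a whole component, that component splits off from $S$.

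Otherwise, every component contains an element $x$ with $q(v,x)\ne\gamma$. Considering triples that contain $v$ and meet two components shows that all such values equal one number $\delta$. If $q(v,\cdot)=\delta$ throughout $S-v$, then $v$ splits off.

In the remaining case, some component has adjacent vertices $x,x'$ with $q(v,x)=\delta$ and $q(v,x')=\gamma$. This forces $q(x,x')=\delta$. Choose $y$ in another component with $q(v,y)=\delta$. On $\{x',x,v,y\}$, the $\delta$-pairs and the $\gamma$-pairs each form a spanning path. So this four-element set does not split, a contradiction.

We can find a split of $S$ with $O(|S|^3)$ operations: fix $x\in S$, try each value $\gamma=q(x,y)$, and compute the components of the graph of pairs with $q\ne\gamma$. Split $V$ recursively into singletons.

For each set $S$ in this recursion, let $\mu(S,s)$ be the minimum, over $s$-subsets of $S$, of the sum of the terms involving only variables of $S$. If $S$ splits into $A$ and $B$ with constant $\gamma$, then
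$$\mu(S,s)=\min_{s_1+s_2=s}\{\mu(A,s_1)+\mu(B,s_2)+\gamma s_1s_2\}.$$
This computes the minimum within the stated bound. ∎

#### 4.2.2 Validity and time complexity of Algorithm I

Step 1 is correct by Theorem 2.1. If the three brackets of a quartet are nonzero at a common point, its three sums are distinct there, so $f$ is not M-convex. A rejection in Step 2-2 is correct by Theorem 3.1.

In Step 2-3, every five-element set of the remaining variables is tree-like, because the family is maximal and fixing variables does not change the remaining quadratic coefficients. The width is at least three, so Lemma 4.2 applies. Where $[ab;cd]_f=0$, the quartet condition is equivalent to $[ad;bc]_f\ge0$. The faces examined cover the whole slice for each quartet. Hence the algorithm accepts exactly when every quartet condition holds.

Step 1 checks $O(n^{r_0+2})$ conditions. Step 2 considers $O(n^4)$ quartets and a bounded number of faces for each. Step 2-2 takes $O(n^5)$ operations, since one five-element set is tested in constant time. The other computations take $O(n^4)$ operations per quartet. Thus Step 2 uses $O(n^9)$ operations. All numbers that occur have polynomial bit length.

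#### 4.2.3 Validity and time complexity of Algorithm II

The family $\operatorname{dom}f$ consists of the stable $r$-sets of $G_f$. By [12, Lemma 2.2], under Condition A it is the base family of a matroid if and only if every component of $G_f$ is a clique. The domain of an M-convex function is such a family, so a rejection in Step 1 is correct. From now on, assume that all components are cliques.

Put $\Delta_x(Z):=f(Z+x)-f(Z+\bar x)$ for $x$-admissible $Z$. We first show that $\Delta_x$ is constant if $f$ is M-convex. Let $x\ne\bar x$, and let $Z$ and $Z'=Z-a+b$ be $x$-admissible. Apply the exchange axiom to $Z+x$, $Z'+\bar x$ and the element $x$. Exchanging $x$ with $b$ produces a set containing both $x$ and $\bar x$, which is infeasible. So the exchange is with $\bar x$, and $\Delta_x(Z)\ge\Delta_x(Z')$. By symmetry, equality holds. The $x$-admissible sets are the bases of a truncated partition matroid, so they are connected by single exchanges. Hence $\Delta_x$ is constant.

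Next, the test in Step 2 decides whether $\Delta_x$ is constant. Given an $x$-admissible set $Z$, match $Z_0\setminus Z$ with $Z\setminus Z_0$, pairing elements of the same component whenever possible. Any subset of these exchanges, applied to $Z_0$, gives an $x$-admissible set. On the resulting Boolean cube, $\Delta_x$ is a polynomial of degree at most three. If it is constant on the points with at most three ones, it is constant on the whole cube, and $\Delta_x(Z)=\Delta_x(Z_0)$.

If Step 2 does not reject, we therefore have
$$f(X)=f(\bar X)+\sum_{x\in X}\Delta_x\qquad(X\in\operatorname{dom}f),\tag{7}$$
where $\bar X=\{\bar x:x\in X\}$. The restriction of $f$ to the representatives has finite coefficients, and it is M-convex if $f$ is.

Conversely, suppose that this restriction is M-convex. Take $X,Y\in\operatorname{dom}f$ and $x\in X\setminus Y$. If $Y$ contains an element $y$ of the component of $x$, then exchanging $x$ and $y$ gives equality in the exchange axiom, by (7). Otherwise $\bar x\in\bar X\setminus\bar Y$. The exchange axiom for the restriction gives some $y\in Y$ with $\bar y\notin\bar X$, and by (7) exchanging $x$ and $y$ satisfies the axiom for $f$.

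Thus Algorithm II is correct. Step 2 evaluates $f$ at $O(n^7)$ sets, so the running time is polynomial. This completes the proof of Theorem 4.1. ∎
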